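# A Short Proof of Truthfulness for Variance-Based Peer Grading

Claude

*Autonomous unpublished manuscript*

## Abstract

Reviewers who are rewarded only for agreeing with each other can all report the same grade without reading anything. De Alfaro, Shavlovsky and Polychronopoulos countered this with a loss that charges for disagreement and gives credit for grade variance. They proved two guarantees, for independent noise and a variance weight strictly between 0 and 1. Against peers who report the true quality plus zero-mean noise, a reviewer loses by adding noise or a constant bias to the truth. Moreover, a truthful class does better than one that reports a common constant plus noise, provided the qualities vary.

We give a short, self-contained proof of this theorem. We write the sample variance as an average over pairs of grades and bound each pair separately, which handles the local and global versions of the loss at once. The proof also gives the exact condition under which the guarantees survive a reviewing cost. This confirms the original condition for the local loss and corrects it for the global loss. Finally, we reprove the same authors' bound for one-level supervision, with equilibrium required at each fixed submission quality.

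## 1 Introduction

Careful reviewing takes time, and students need a reason to spend that time. Scoring them by their distance from their peers is not enough, since a class that gives full marks to everything agrees perfectly.

De Alfaro, Shavlovsky and Polychronopoulos [1] proposed supervised and unsupervised remedies. In the supervised schemes, the instructor grades some submissions. In the unsupervised scheme, the loss of a reviewer is her squared disagreement with her peers, minus $\gamma$ times a sample variance. This is the variance of her own grades in the *local* version, and of all grades in the *global* version.

Our main subject is the truthfulness theorem for the unsupervised scheme [1, Theorem 4], which accounts for most of the technical work in that paper. For $0<\gamma<1$ and independent noise, it compares truthful grading with two alternatives: one reviewer adds noise to the true quality, or the whole class reports a constant plus noise. The original proof computes the exact coefficients of a reviewer's bias and variance in her expected loss. It takes two appendix lemmas with several pages of expansions, separate arguments for the two versions, and a case analysis on the noise level.

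The expansions are long mainly because each grade enters every term of the sample variance through the sample mean. We remove the sample mean by using the classical expression of the variance as the average of $\frac12(g-g')^2$ over pairs of grades. Noise of mean square $s$ raises a reviewer's expected disagreement by exactly $s$, and it raises the expectation of each pair term by at most $s$. It therefore costs her at least $(1-\gamma)s$, whichever pairs are being averaged. This proves the first half of the theorem, and the second half is a comparison of signs. No regularity of the review graph is needed.

We add two short results. The first is the exact condition for a positive reviewing cost. It yields [1, Theorem 5] for the local loss, and shows that for the global loss that theorem needs a correction factor. The second is a direct proof of the one-level supervised bound [1, Theorem 1]. As in [1], it concerns a single submission, with losses compared at each fixed quality.

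## 2 Related Work

The model, the loss functions, and the substance of Theorems 1 and 2 below are due to [1]. We know of no proof of the unsupervised theorem other than the one given there. The follow-up study [2] develops the one-level and hierarchical supervised schemes for workers who choose how much effort to spend.

The mechanism of Dasgupta and Ghosh [3] rewards agreement on a shared task and subtracts agreement on different tasks. Shnayder, Agarwal, Frongillo and Parkes [6] extend it beyond binary signals and simplify its analysis. In pairwise form, the loss of [1] has a similar structure. However, those results concern finitely many signals and different scores, and we do not use them.

The pairwise formula for the sample variance is classical; it is a standard example of a U-statistic in the sense of Hoeffding [4]. Our contribution is to use it for a term-by-term comparison that replaces Lemmas 4 and 5 of [1]. Our evaluation of the constant-plus-noise strategy is the same as in [1].

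In the one-level scheme, a best response is a weighted mean of the truth and the peers' expected grade, as in the beauty-contest game of Morris and Shin [5]. The resulting contraction is a familiar idea, and it appears in [1, Proposition 1] for reviewers who all report the same grade. We apply it to the least accurate reviewer.

## 3 Problem Setting

We recall the model of [1], making explicit the independence assumptions used in its proofs.

### 3.1 Admissible Grading Strategies

Each submission $i$ has a true quality $q_i\in[0,M]$. A *review* is a pair $e=(i,u)$ such that reviewer $u$ grades $i$, and its grade is $g_e=g_{iu}$. We write $\partial u$ for the submissions graded by $u$ and $\partial i$ for the reviewers of $i$. The assignment is fixed, with $|\partial i|\ge2$ for all $i$.

An admissible strategy reports $f(q_i+\varepsilon)+\xi$, where $\varepsilon$ is a measurement error and $\xi$ is deliberate noise. The function $f$ and the distributions of $\varepsilon$ and $\xi$ may depend on the reviewer, but not on the submission. Errors and noises have finite second moments. They are drawn independently for each review, and independently of the qualities. As in the calculations of [1], noise is added without clipping.

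Three families of strategies will be needed:

- $\mathcal A'$ contains the strategies that report $q_i+\xi$, where $\xi$ may have any mean.
- $\Phi\subset\mathcal A'$ contains those with $\mathrm E[\xi]=0$. The *truthful* strategy $\pi_t$ has $\xi=0$.
- $\mathcal D_\eta$ contains the strategies that report a fixed constant $D$, common to the class, plus noise of mean $0$ and variance $\eta^2$.

### 3.2 Grading Strategies and Incentives

Each reviewer minimizes her expected loss, plus the cost of reviewing when there is one. The losses compare her grades with the peer averages
$$
\bar g_{iu}=\frac1{|\partial i|-1}\sum_{v\in\partial i\setminus\{u\}}g_{iv}.
$$
A strategy is *$\sigma$-truthful* if, for every fixed quality $q\in[0,M]$, its grade $g$ satisfies $\mathrm E[(g-q)^2]\le\sigma^2$.

## 4 Supervised Grading

This section is independent of the main proof in Section 5. Following [1], we analyze the one-level scheme on a single submission of quality $q$, and drop the index $i$. The instructor grades the submission correctly with probability $p$, and reviewer $u$ has expected loss
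$$
\alpha\,\mathrm E\big[(1-p)(g_u-\bar g_u)^2+p\,(g_u-q)^2\big],\qquad \alpha>0. \tag{1}
$$
A reviewer can learn $q$ at cost $C\ge0$. As in the proof in [1], losses are compared with $q$ held fixed. Thus a profile is an equilibrium if there is no $q$ at which some reviewer gains by deviating.

**Theorem 1** ([1, Theorem 1]). *If $p>\sqrt{C/(\alpha\sigma^2)}$, then in every equilibrium of this game all strategies are $\sigma$-truthful.*

*Proof.* Fix $q$ and write $\|X\|=\mathrm E[X^2]^{1/2}$. Let $u$ be a reviewer whose error $r=\|g_u-q\|$ is largest, and put $t=pq+(1-p)\mathrm E[\bar g_u]$. Every peer has bias at most $r$ in absolute value, so $|t-q|\le(1-p)r$.

Since $g_u$ and $\bar g_u$ are independent, completing the square turns (1) into $\alpha\|g_u-t\|^2$ plus a term that $u$ cannot affect. She can report $t$ at an extra cost of at most $C$, so equilibrium requires $\alpha\|g_u-t\|^2\le C$. The triangle inequality gives
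$$
r\le\sqrt{C/\alpha}+(1-p)r .
$$
Hence $r\le\sqrt{C/\alpha}\,/p<\sigma$. ∎

This argument replaces Lemmas 1–3 of [1], and it allows different reviewers to play different strategies. The hierarchical scheme of [1] is already analyzed there by a short induction, which we do not improve.

## 5 Unsupervised Grading

We now average over the qualities as well. They are independent and identically distributed with variance $\sigma_q^2$, and each reviewer grades at least two submissions.

Fix a reviewer $u$. Let $F$ be the set of her reviews in the local version, and the set of all reviews in the global version. Put $K=|F|$, and let $\hat\sigma^2$ be the sample variance of the grades in $F$, with denominator $K-1$. The loss of $u$ is
$$
l=\frac1{|\partial u|}\sum_{i\in\partial u}(g_{iu}-\bar g_{iu})^2-\gamma\hat\sigma^2 . \tag{2}
$$
We call the first term her *disagreement*.

We use two elementary facts. The first is that $\hat\sigma^2$ is an average over pairs of distinct reviews:
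$$
\hat\sigma^2=\binom K2^{-1}\sum_{\{e,e'\}\subseteq F}\tfrac12(g_e-g_{e'})^2 . \tag{3}
$$
Indeed, multiplying either side by $K(K-1)$ gives $K\sum_e g_e^2-(\sum_e g_e)^2$. The second is that
$$
\mathrm E[(X+Y)^2]=\mathrm E[X^2]+\mathrm E[Y^2]\quad\text{if $X,Y$ are independent and }\mathrm E[X]=0. \tag{4}
$$

**Theorem 2** ([1, Theorem 4]). *In the setting above, let $0<\gamma<1$. The following hold for both the local and the global loss.*

*(a) Suppose that each reviewer other than $u$ plays some strategy in $\Phi$. If $u$ replaces $\pi_t$ by a strategy in $\mathcal A'$ with noise $\xi$, her expected loss rises by at least $(1-\gamma)\mathrm E[\xi^2]$. Thus $\pi_t$ is her unique best response in $\mathcal A'$.*

*(b) For every $\eta\ge0$, the expected loss of $u$ is strictly smaller when everyone plays $\pi_t$ than when everyone plays in $\mathcal D_\eta$, except in the degenerate case $\sigma_q=\eta=0$, where both losses are $0$.*

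*Proof.* (a) While $u$ is truthful, all grades have the same mean, so all the differences $g_{iu}-\bar g_{iu}$ and $g_e-g_{e'}$ have mean zero. Now let $u$ add independent copies $\xi_i$ of $\xi$ to her grades, and put $s=\mathrm E[\xi^2]$. By (4), the mean square of each difference rises by the mean square of the noise added to it.

The noise added to $g_{iu}-\bar g_{iu}$ is $\xi_i$, so the expected disagreement rises by $s$. The noise added to $g_e-g_{e'}$ is $0$, $\pm\xi_i$, or $\xi_i-\xi_j$ with $i\ne j$. Its mean square is $0$, $s$, or $2\operatorname{Var}(\xi)$, and hence at most $2s$. By (3), $\mathrm E[\hat\sigma^2]$ rises by at most $s$. Therefore $\mathrm E[l]$ rises by at least $s-\gamma s$.

(b) If everyone is truthful, the disagreement is zero. A term of (3) has mean $\sigma_q^2$ if its two reviews concern different submissions, and it vanishes otherwise. Let $\rho$ be the fraction of pairs of the first kind; it is positive because $|\partial u|\ge2$. Then
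$$
\mathrm E[l]=-\gamma\rho\sigma_q^2\le0 . \tag{5}
$$
If everyone plays in $\mathcal D_\eta$, the grades are independent, with mean $D$ and variance $\eta^2$. Each term of (3) has mean $\eta^2$, and $g_{iu}-\bar g_{iu}$ has mean square $\eta^2+\eta^2/(|\partial i|-1)$. Let $\kappa>1$ be the average of $|\partial i|/(|\partial i|-1)$ over $i\in\partial u$. Then
$$
\mathrm E[l]=(\kappa-\gamma)\eta^2\ge0 . \tag{6}
$$
The values (5) and (6) coincide only if $\sigma_q=\eta=0$. ∎

This completes the proof of the main theorem. We next introduce a reviewing cost. As in [1], we add $C>0$ to the loss of a reviewer who examines her submissions. Strategies in $\mathcal A'$ pay this cost, and strategies in $\mathcal D_\eta$ do not.

**Theorem 3.** *Keep the assumptions of Theorem 2, let $\rho$ and $\kappa$ be as in its proof, and include the cost $C$. Statement (a) still holds. Reviewer $u$ strictly prefers everyone playing $\pi_t$ to everyone playing in $\mathcal D_\eta$ if and only if*
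$$
\gamma(\rho\sigma_q^2-\eta^2)>C-\kappa\eta^2 . \tag{7}
$$
*In particular, if $C<\gamma\rho\sigma_q^2$, she prefers it for every $\eta\ge0$.*

*Proof.* The cost cancels in (a). By (5) and (6), the preference holds exactly when $C-\gamma\rho\sigma_q^2<(\kappa-\gamma)\eta^2$, which is (7). If $C<\gamma\rho\sigma_q^2$, the left side of this inequality is negative and the right side is nonnegative. ∎

Theorem 5 of [1] takes $C<\sigma_q^2$ and $n$ reviewers per submission, so that $\kappa=n/(n-1)$. Its three ranges for $\gamma$ are the solutions in $(0,1)$ of (7) with $\rho=1$, listed according to the sign of $\sigma_q^2-\eta^2$. The local loss has $\rho=1$, so we recover that statement.

For the global loss, $\rho=(K-n)/(K-1)<1$, because some pairs of reviews concern the same submission. This factor is omitted in [1], where the truthful loss is taken to be $-\gamma\sigma_q^2$ in both versions. The omission is harmless without a cost, but with a cost it can reverse the conclusion.

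*Example.* Three students each grade the other two submissions, under the global loss. Then $n=2$, $K=6$, $\kappa=2$ and $\rho=4/5$. Let each quality be $4$ or $6$ with equal probability, so that $\sigma_q^2=1$. Take $C=\gamma=0.9$, $D=5$, and noise $\pm0.1$ with equal probability. The range in [1, Theorem 5] is $8/9<\gamma<1$, which contains $0.9$. However, a truthful class has expected loss plus cost $0.9-0.72=0.18$ per reviewer, whereas the colluding class has only $1.1\cdot0.01=0.011$.

## 6 Conclusions

Both parts of the unsupervised loss of [1] are averages of squared differences. Against peers who report the truth plus zero-mean noise, independent additive noise raises no term of the variance by more than it raises the disagreement, in expectation. Together with a comparison of signs, this proves the truthfulness theorem for the local and global losses at once. Like the original, the theorem compares truthful grading with the families $\mathcal A'$ and $\mathcal D_\eta$, and makes no claim about other admissible strategies. The pairwise form also reveals the factor $\rho$ that the global loss needs when reviewing has a cost.
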